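# Discrimination Saves at Most the Square Root of the Dimension over Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Yamanishi's PAD (Probably Almost Discriminative) model, one decides whether a sample came from a given stochastic rule or from an unknown rule of a class $\mathcal C$ at divergence more than $\varepsilon$ from it. This paper determines how much smaller the sample for this task can be than the sample for PAC (Probably Approximately Correct) learning of $\mathcal C$.

For the parametric case, where $\mathcal C$ has pseudo-dimension $V$, we show that the saving is at most a factor $O(\sqrt V)$, up to a constant rescaling of $\varepsilon$. This holds for every class of rules bounded away from 0 and 1, both for each fixed distribution of instances and in the distribution-free setting. No logarithmic factor is lost. Hence local metric entropy characterizes the test sample complexity of every fixed parametric class. We also show that the factor $\sqrt V$ is attained at every level of entropy.

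For the non-parametric case, the same bound holds with $V$ replaced by the fat-shattering dimension at the scale that the sample can resolve. Both results follow from a construction that turns an arbitrary packing into a hard testing problem.

**Keywords:** Computational learning theory, goodness-of-fit testing, stochastic rule, PAD-learning, metric entropy, fat-shattering dimension

## 1. Introduction

### 1.1. Basic problem

A stochastic rule assigns to each instance $x$ a probability $p(x)$ that its label is 1. Suppose that examples are generated by an unknown rule. A learner is told that the rule belongs to a class $\mathcal C$ and must approximate it. A discrimination algorithm is given a candidate $p^*$ and need only tell whether the rule is $p^*$ or a distant member of $\mathcal C$.

The second task can be cheaper. Under the uniform distribution on $V$ points, learning an arbitrary rule to divergence $\varepsilon$ takes order $V/\varepsilon$ examples, while discrimination takes order $\sqrt V/\varepsilon$.

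Most classes of interest are less regular. Decision trees with real thresholds, splines with free knots and neural networks are not convex. The cost of learning such a class is $H/\varepsilon$, where $H$ is an entropy that may grow as $\varepsilon\to0$ although the dimension stays fixed. One might expect a test to pay only $\sqrt H/\varepsilon$. We ask which part of the cost of learning a test can actually avoid.

### 1.2. Purposes of this paper

Yamanishi (1995) proved upper bounds for PAD-learning by the MDL (Minimum Description Length) principle, and converted PAC-learning algorithms into discrimination algorithms. He asked whether discrimination is the weaker requirement, and he asked for lower bounds on test sample size.

Our first purpose is to answer the sample-size form of the former question by a sharp inequality valid for all classes. We do not treat its polynomial-time form. Our second purpose is to derive lower bounds that match the upper bounds in their dependence on the accuracy and on both error probabilities, for every parametric class.

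### 1.3. Related work

The sample size for estimation is governed by local metric entropy (Le Cam, 1973; Birgé, 1983; Yang & Barron, 1999). Lower bounds for testing are usually obtained by designing a prior for the class at hand and bounding the second moment of a likelihood ratio (Ingster & Suslina, 2003). We use that method too. What is new is a prior that works for an arbitrary class.

Gerber and Polyanskiy (2024) observed that in several non-parametric models testing costs $\sqrt H/\varepsilon$ when estimation costs $H/\varepsilon$. The closest work to ours is that of Jia and Polyanskiy (2025). They proved the lower bound in this relation, up to a logarithm, for orthosymmetric convex sets in the Gaussian sequence model with the null at the origin. They also stated the goal of an entropy characterization of testing. Our lower bound is $H/(\varepsilon\sqrt V)$, and it requires neither convexity nor symmetry. It is linear in $H$, so it gives such a characterization whenever $V$ is fixed. As the PAD model prescribes, it concerns the worst null hypothesis.

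Logarithmic and iterated logarithmic values of $H$ have been found for particular families, such as piecewise constant signals (Gao, Han & Zhang, 2020) and splines (Shen, Han & Han, 2020). Vadhan (2017) and Kothari and Livni (2018) turn refutation algorithms into learners efficiently, with a polynomial increase in sample size. Blais, Ferreira Pinto and Harms (2021) relate the VC dimension to the different problem of testing membership in a class.

### 1.4. Summary of results

Write $m_{\rm PAD}$ and $m_{\rm PAC}$ for the two sample complexities, and $\delta_1,\delta_2$ for the error probabilities of the test. For every class of pseudo-dimension at most $V$ we prove

$$
c\left(\frac{m_{\rm PAC}(C\varepsilon)}{\sqrt V}+\frac1\varepsilon\ln\frac1{\delta_1\delta_2}\right)
\le m_{\rm PAD}(\varepsilon,\delta_1,\delta_2)\le
C\left(m_{\rm PAC}(c\varepsilon)+\frac1\varepsilon\ln\frac1{\delta_1\delta_2}\right).
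$$

The constants depend only on how far the probabilities stay from 0 and 1. The left inequality is the main result, while the right one uses standard techniques. For a general class, $V$ is replaced by an effective dimension depending on the sample size.

For all $V,h\ge1$ we give a class of pseudo-dimension $V$ that needs order $Vh/\varepsilon$ examples to be learned and only order $\sqrt V h/\varepsilon$ to be tested. Thus a test can reduce the factor $V$ to $\sqrt V$, but the excess $h$ of entropy over dimension gives it no further saving.

### 1.5. Organization of paper

Section 2 defines the model, and Section 3 collects facts on entropy. Section 4 proves the main theorem. Sections 5 and 6 treat the parametric and non-parametric cases. Section 7 lists open issues.

## 2. PAD-learning model

Fix $0<\nu\le1/4$. Let $\mathcal R$ be the set of measurable functions $p:\mathcal X\to[\nu,1-\nu]$, which we call *rules*. This is the boundedness constraint of Yamanishi (1995). An example $(X,Y)$ from $(Q,p)$ has $X\sim Q$, and $Y=1$ with probability $p(X)$, otherwise $Y=0$.

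We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$. The Kullback-Leibler divergence $d(p,p')$ between the laws of an example satisfies

$$
2\|p-p'\|^2\le d(p,p')\le \frac2\nu\|p-p'\|^2. \tag{1}
$$

Let $\mathcal C\subset\mathcal R$ be a nonempty target class. Let $\mathcal Q$ be either a single distribution on $\mathcal X$ or the set of all distributions on $\mathcal X$. The latter is the *distribution-free* setting. There we make the usual measurability assumptions on suprema over $\mathcal C$ and on choices from it, which are automatic for countable $\mathcal X$.

**Definition 1** (*Sample Complexities*). $m_{\rm PAD}(\varepsilon,\delta_1,\delta_2)$ is the least $m\ge1$ such that for every $p^*\in\mathcal R$ there is a possibly randomized test on $m$ examples with the following properties for all $Q\in\mathcal Q$:

- Under $(Q,p^*)$ it rejects with probability at most $\delta_1$.
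- Under $(Q,p)$, for any $p\in\mathcal C$ with $d(p,p^*)>\varepsilon$, it accepts with probability at most $\delta_2$.

$m_{\rm PAC}(\varepsilon,\delta)$ is the least $m\ge1$ such that some learner, given $m$ examples from any $(Q,p)\in\mathcal Q\times\mathcal C$, outputs $\hat p$ with $d(p,\hat p)\le\varepsilon$ with probability at least $1-\delta$. We put $m_{\rm PAC}(\varepsilon)=m_{\rm PAC}(\varepsilon,1/4)$.

A class of functions *$\tau$-shatters* $x_1,\dots,x_n$ if there are levels $a_1,\dots,a_n$ such that, for each $I\subset\{1,\dots,n\}$, some member is at least $a_i+\tau$ at $x_i$ for $i\in I$ and at most $a_i-\tau$ at $x_i$ for $i\notin I$. The largest such $n$ is the *fat-shattering dimension* ${\rm fat}(\tau)$ (Kearns & Schapire, 1994). Its supremum over $\tau>0$ is the *pseudo-dimension*. We call a class *parametric* if its pseudo-dimension is finite.

**Definition 2** (*Effective Dimension*). $V(m)$ is the least integer $V\ge1$ such that ${\rm fat}_{\mathcal C}(\sqrt{V/m})\le V$.

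Always $V(m)\le m$. If the pseudo-dimension is at most an integer $V\ge1$, then $V(m)\le V$ for all $m$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\nu$ and may change from line to line.

## 3. Preliminaries

Let $P_Q(s)$ be the supremum of the sizes of subsets of $\mathcal C$ whose pairwise $L^2(Q)$ distances all lie in $(s,4s]$. We measure local entropy by the non-increasing function

$$
\mathcal E(r)=\sup_{Q\in\mathcal Q}\ \sup_{s\ge r}\ \frac{\ln P_Q(s)}{s^2}.
$$

**Lemma 3.** *For $Q\in\mathcal Q$, a subset of $\mathcal C$ of diameter at most $D$ can be split into at most $\exp(D^2\mathcal E(r/4))$ parts of diameter at most $r$.*

*Proof.* In a set of diameter at most $4s$, take a maximal subset with pairwise distances above $s$. It splits the set into at most $P_Q(s)$ parts of diameter at most $2s$. Apply this with $s=D/4,D/8,\dots$ as long as $4s>r$. The squares of these values sum to less than $D^2$. □

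Let $L(g)$ denote the likelihood of the observed labels, given the instances, under a rule $g$. Put $\kappa=\nu/16$.

**Lemma 4.** *Let $X_1,\dots,X_m$ be independent, and let $\|\cdot\|$ refer to the average of their laws. Let $p,p^*,g,h\in\mathcal R$.*

(A) *If the labels follow $p$ and $\|p-g\|\le\kappa\|h-g\|$, then $E\sqrt{L(h)/L(g)}\le \exp(-m\|h-g\|^2/8)$.*

(B) *Consider the test that rejects $p^*$ when $L(g)\ge L(p^*)/\delta_1$. Its Type 1 error probability is at most $\delta_1$. If $\|p-g\|\le(\kappa/2)\|p-p^*\|$, its Type 2 error probability under $p$ is at most $\delta_1^{-1/2}\exp(-m\|p-p^*\|^2/32)$.*

*Proof.* At a given instance, the expectation of one factor of $\sqrt{L(h)/L(g)}$ is

$$
\sqrt{gh}+\sqrt{(1-g)(1-h)}+(p-g)\left(\sqrt{\tfrac hg}-\sqrt{\tfrac{1-h}{1-g}}\right)
\le1-\frac{(h-g)^2}4+\frac2\nu|p-g||h-g|.
$$

The Cauchy-Schwarz inequality and $1+y\le e^y$ give (A). In (B), the first claim is Markov's inequality. For the second, note that $\|p^*-g\|\ge\|p-p^*\|/2$, and apply (A) with $h=p^*$ followed by Markov's inequality. □

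For a single $Q$, the next lemma is a form of the Le Cam-Birgé bounds. Its distribution-free part uses local entropy on a double sample, as Zhivotovskiy and Hanneke (2018) do for classification.

**Lemma 5.** *For $0<\varepsilon\le1$ and $0<\delta\le1/4$,*

$$
c\,\mathcal E(\sqrt{2\varepsilon})\le m_{\rm PAC}(\varepsilon,\delta)\le C\left(\mathcal E(c\sqrt\varepsilon)+\frac1\varepsilon\ln\frac1\delta\right).
$$

*The upper bound is attained by a learner whose output lies in $\mathcal C$.*

*Proof.* Take $N\ge2$ rules with pairwise distances in $(s,4s]$, where $s\ge\sqrt{2\varepsilon}$, and draw one uniformly. By the left inequality of (1), which holds for any $[0,1]$-valued hypothesis, a successful learner identifies it. Fano's inequality shows that the mutual information between the rule and the sample is at least $c\ln N$. By (1) it is at most $Cms^2$. This proves the lower bound.

For the upper bound, let $r=c\sqrt\varepsilon$ and $m\ge C(\mathcal E(\kappa r/4)+r^{-2}\ln(1/\delta))$.

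First let $Q$ be known. Take a maximal $G\subset\mathcal C$ with pairwise distances above $\kappa r$, and let $\hat p$ maximize $L$ over $G$. Choose $g_0\in G$ within $\kappa r$ of the target $p$. By Lemma 3, at most $\exp(4^{j+2}r^2\mathcal E(\kappa r/4))$ members of $G$ lie at distance between $2^jr$ and $2^{j+1}r$ from $g_0$. Lemma 4(A) gives

$$
{\rm Prob}[\|\hat p-p\|>2r]\le\sum_{j\ge0}\exp\Big(4^jr^2\big(16\,\mathcal E(\kappa r/4)-m/8\big)\Big)\le\delta/2 .
$$

In the distribution-free setting, condition on the instances and use the same learner with their empirical distribution. With probability at least $1-\delta/2$ we get $\|\hat p-p\|_m\le2r$ in the empirical norm. It remains to bound the probability that some $g\in\mathcal C$ has $\|g-p\|_m\le2r$ and $\|g-p\|>100r$.

Draw $m$ further instances. By Chebyshev's inequality, such a $g$ has $\|g-p\|_{2m}\ge50r$ with conditional probability at least $1/2$, where $\|\cdot\|_{2m}$ refers to all $2m$ instances. Now fix the $m$ pairs of instances and swap within each pair independently at random.

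For $s=50\cdot2^jr$, split $\{g\in\mathcal C:s\le\|g-p\|_{2m}<2s\}$ into at most $\exp(16s^2\mathcal E(r))$ parts of $\|\cdot\|_{2m}$-diameter at most $s/10$, and choose one representative $g'$ of each part. If a part contains $g$ with $\|g-p\|_m\le2r$, then

$$
\|g'-p\|_m\le2r+\sqrt2\,s/10\le s/2.
$$

But $m\|g'-p\|_m^2$ is a sum of independent $[0,1]$-valued variables with mean at least $ms^2$. By Chernoff's bound, this event has probability at most $e^{-ms^2/4}$. Summing over the parts and over $j\ge0$, and doubling, gives at most $\delta/2$. Inequality (1) completes the proof. □

Mendelson and Vershynin (2003) proved that there are absolute constants $c_1,C_1$ with the following property. For every probability measure and every $0<\tau<1$, a class of functions bounded by 1 has an $L^2$ net of radius $\tau$ and size at most $(2/\tau)^{C_1{\rm fat}(c_1\tau)}$. We need a version with an envelope.

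**Lemma 6.** *Let $F\in L^2(Q)$ satisfy $F\ge\sigma>0$. Let $T\ge1$ and $0<\eta<1$, and let $\mathcal U$ be a class with ${\rm fat}_{\mathcal U}(c_1\eta\sigma)\le V$. Then the members of $\mathcal U$, clipped pointwise to $[-TF,TF]$, have a net of radius $\eta\|F\|$ and size at most $(2T/\eta)^{C_1V}$ whose elements are bounded by $TF$.*

*Proof.* Divide the clipped functions by $TF$, and apply the cited theorem with the measure $F^2dQ/\|F\|^2$ and $\tau=\eta/T$. A set that is $c_1\tau$-shattered by the resulting class is $c_1\eta\sigma$-shattered by $\mathcal U$. Clipping the elements of the net does not increase its radius. □

## 4. Relationship between PAD and PAC sample complexities

### 4.1. Sample size bounds for an arbitrary class

**Theorem 7.** *There are $c,C,\varepsilon_0>0$, depending only on $\nu$, such that the following hold for every $\mathcal C$, either choice of $\mathcal Q$, all $0<\varepsilon\le\varepsilon_0$ and all $0<\delta_1,\delta_2\le1/4$.*

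(A) *Lower Bound. For every positive integer $m\le m_{\rm PAC}(C\varepsilon)$,*

$$
m_{\rm PAD}(\varepsilon,\delta_1,\delta_2)\ge c\left(\frac m{\sqrt{V(m)}}+\frac1\varepsilon\ln\frac1{\delta_1\delta_2}\right). \tag{2}
$$

(B) *Upper Bound.*

$$
m_{\rm PAD}(\varepsilon,\delta_1,\delta_2)\le C\left(m_{\rm PAC}(c\varepsilon)+\frac1\varepsilon\ln\frac1{\delta_1\delta_2}\right). \tag{3}
$$

The proof of (A) rests on the following theorem, which is proved in Section 4.2.

**Theorem 8.** *There are absolute constants $c_0,C>0$ with the following property. Let $S$ be a set of $N\ge2$ bounded measurable functions, of diameter at most $D>0$ in $L^2(Q)$. Let $\lambda\ge34D^2/\ln N$, and let $V\ge1$ satisfy ${\rm fat}_S(c_0\sqrt{\lambda V})\le V$.*

*Then there is a probability distribution $\mu$ on $S$, with all atoms at most $N^{-1/2}$, such that for independent $f,f'\sim\mu$ with mean $\bar f$, every measurable $\omega$ with $|\omega|\le1$, and every $t\ge1$,*

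$$
{\rm Prob}\left[\int(f-\bar f)(f'-\bar f)\,\omega\,dQ>C\lambda\sqrt V\,t\right]\le Ce^{-t}. \tag{4}
$$

*Proof of (A) in Theorem 7.* It suffices to obtain each term of (2) separately.

Fix $p\in\mathcal C$. Define $p^*=p+\sqrt\varepsilon$ where $p\le1/2$, and $p^*=p-\sqrt\varepsilon$ elsewhere. For small $\varepsilon$ this is a rule. By (1), $d(p,p^*)>\varepsilon$, and the divergences in both directions are at most $2\varepsilon/\nu$. The data processing inequality, applied in both directions to the output of a test, gives

$$
m_{\rm PAD}(\varepsilon,\delta_1,\delta_2)\ge\frac c\varepsilon\ln\frac1{\delta_1\delta_2}. \tag{5}
$$

By Lemma 5, we can choose the constant in $m_{\rm PAC}(C\varepsilon)$ so that $m\le C_2(\mathcal E(\sqrt{2\varepsilon})+1/\varepsilon)$. If $m\le5C_2/\varepsilon$, then (5) also gives the first term of (2).

Otherwise $\mathcal E(\sqrt{2\varepsilon})>m/(2C_2)$. Hence there are $Q\in\mathcal Q$, $s\ge\sqrt{2\varepsilon}$ and a set $S\subset\mathcal C$ of $N$ rules with pairwise distances in $(s,4s]$ such that

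$$
\ln N\ge \frac{ms^2}{2C_2}\ge5 .
$$

Put $D=4s$, $V=V(m)$ and $\lambda=C_3/m$, where $C_3=\max\{1088\,C_2,\,c_0^{-2}\}$. The hypotheses of Theorem 8 hold. Let $\mu$ be the resulting distribution, and take $p^*=\bar f\in\mathcal R$ as the null hypothesis.

At most one member of $S$ is within $s/2$ of $p^*$, and its mass is at most $N^{-1/2}<1/10$. Every other member $f$ has $d(f,p^*)>\varepsilon$.

Suppose that a test on $n$ examples has both error probabilities at most $1/4$. Let $P_0$ be the law of the sample under $p^*$, and let $P_1$ be its law when the rule is first drawn from $\mu$. The test accepts with probability at least $3/4$ under $P_0$ and at most $1/4+1/10$ under $P_1$. So their variation distance is at least $2/5$.

On the other hand, put

$$
K=\int\frac{(f-p^*)(f'-p^*)}{p^*(1-p^*)}\,dQ .
$$

The number $1+K$ is the null expectation of the product of the one-example likelihood ratios of $f$ and $f'$. In particular it is nonnegative, and

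$$
1+\chi^2(P_1,P_0)=E(1+K)^n\le Ee^{nK}\le1+\int_0^\infty ne^{ny}\,{\rm Prob}[K>y]\,dy .
$$

Applying (4) with $\omega=\nu(1-\nu)/(p^*(1-p^*))$ gives ${\rm Prob}[K>y]\le C\exp(-cy/(\lambda\sqrt V))$ for all $y\ge0$. If $n\lambda\sqrt V$ is below a sufficiently small constant, then $\chi^2\le1/4$. The variation distance is then at most $\frac12\sqrt{\chi^2}\le1/4$, a contradiction. Therefore $n\ge c/(\lambda\sqrt V)$, which is the first term of (2). □

*Proof of (B) in Theorem 7.* An alternative $p$ satisfies $\|p-p^*\|^2\ge\nu\varepsilon/2$. Run the learner of Lemma 5 with accuracy $c\varepsilon$ and failure probability $\delta_2/2$, and call its output $g$. By the two inequalities of that lemma, it needs no more examples than (3) allows. When it succeeds, $\|p-g\|\le(\kappa/2)\|p-p^*\|$. Now apply the test of Lemma 4(B) to $C\varepsilon^{-1}\ln(1/(\delta_1\delta_2))$ fresh examples. □

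The test in (B) is a sample-splitting version of Yamanishi's conversion, that is, the split likelihood ratio test of Wasserman, Ramdas and Balakrishnan (2020).

### 4.2. Construction of the prior

We now prove Theorem 8. All constants in this subsection are absolute.

Call a random element $z$ of a Hilbert space *$\lambda$-subgaussian* if $E\exp\langle z,\xi\rangle\le\exp(\lambda\|\xi\|^2/4)$ for all $\xi$. This implies

$$
{\rm Prob}\big[\langle z,\xi\rangle>\sqrt{\lambda t}\,\|\xi\|\big]\le e^{-t}\qquad(t>0). \tag{6}
$$

For a real random variable $Y$ we write $|Y|_q=(E|Y|^q)^{1/q}$, reserving $\|\cdot\|$ for integration over $Q$.

The proof has three steps. We first choose $\mu$ so that $u=f-\bar f$ is subgaussian. We then use the dimension to show that $u$ has squared norm of order $\lambda V$ once its rare large values are removed. These large values may carry almost all of the norm of $u$, and the last step shows that they nevertheless contribute little to (4). For that step each dyadic range of values must be subgaussian by itself, which dictates the choice of $\mu$.

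For $l\in\mathbf Z$, define

$$
\psi_l(y)=y\,\max\{0,\,1-|\log_2|y|-l|\},\qquad\psi_l(0)=0 .
$$

Then $\sum_l\psi_l(y)=y$, each term has the sign of $y$, and $\psi_l(y)=0$ unless $2^{l-1}<|y|<2^{l+1}$.

**Lemma 9.** *There are a distribution $\mu$ on $S$ with atoms at most $N^{-1/2}$ and a bounded function $g$ such that, for $f\sim\mu$, $u=f-\bar f$ and $v=f-g$:*

(a) *$u$ is $\lambda$-subgaussian.*

(b) *For every measurable $l:\mathcal X\to\mathbf Z$, the function $x\mapsto\psi_{l(x)}(v(x))-E\psi_{l(x)}(v(x))$ is $\lambda$-subgaussian.*

(c) *$|g(x)-\bar f(x)|\le64\,E|u(x)|$ for all $x$.*

*Proof.* Let $\Phi(y)=(y,(\psi_l(y))_l)$, with values in the Hilbert space $\mathbf H=\mathbf R\oplus\ell^2(\mathbf Z)$. Outside a countable set, at most two of the derivatives $\psi_l'(y)$ are nonzero, and each is at most $1+1/\ln2$ in absolute value. Also $\Phi$ is continuous and $\Phi(0)=0$. Hence $\Phi$ is 4-Lipschitz.

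For $g\in L^2(Q)$ and $w\in L^2(Q;\mathbf H)$, put

$$
J_f(g,w)=\|f-g\|^2+\|\Phi(f-g)-w\|^2,\qquad Z(g,w)=\sum_{f\in S}e^{-J_f(g,w)/\lambda}.
$$

We minimize $E_\mu J_f(g,w)-\lambda\,{\rm Ent}(\mu)$ over $(\mu,g,w)$, where ${\rm Ent}$ is the Shannon entropy.

For fixed $\mu$ and $g$, the best $w$ is $E_\mu\Phi(f-g)$. The best value of $g(x)$ then minimizes

$$
a\mapsto E_\mu(f(x)-a)^2+\tfrac12E_\mu\big|\Phi(f(x)-a)-\Phi(f'(x)-a)\big|_{\mathbf H}^2 ,
$$

where $f'$ is an independent copy of $f$. The first term is a constant plus $(a-\bar f(x))^2$. The second is Lipschitz in $a$ with constant $32E|f(x)-f'(x)|\le64E|u(x)|$. Comparison with $a=\bar f(x)$ shows that every minimizer satisfies the bound in (c).

Let $g(x)$ be the least minimizer, which is a Borel function of $(f(x))_{f\in S}$. All minimizers lie in one compact interval, so the minimum value is bounded and continuous in $\mu$. By dominated convergence and compactness of the simplex, the joint minimum is attained at a triple $(\mu,g,w)$ satisfying (c).

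For fixed $(g,w)$, the minimum over $\mu$ is $-\lambda\ln Z(g,w)$, attained only at $\mu(f)=e^{-J_f/\lambda}/Z$. Hence our $\mu$ has this form, and $(g,w)$ maximizes $Z$. For any $f_1\in S$,

$$
Z(g,w)\ge Z(f_1,0)\ge Ne^{-17D^2/\lambda}\ge\sqrt N ,
$$

which bounds the atoms. Moreover, for every $\xi\in L^2(Q;\mathbf H)$,

$$
1\ge\frac{Z(g,w+\lambda\xi/2)}{Z(g,w)}=E\exp\Big(\langle\Phi(v)-w,\xi\rangle-\lambda\|\xi\|^2/4\Big).
$$

So $\Phi(v)-E\Phi(v)$ is $\lambda$-subgaussian. Taking $\xi$ in the first coordinate gives (a). Taking $\xi(x)$ in coordinate $l(x)$ gives (b). □

Obtaining concentration by tilting a measure, at a cost in entropy, is in the spirit of Austin (2018).

Put $\sigma=\sqrt{\lambda V}$ and $F(x)=|u(x)|_{3/2}+\sigma$. Let $u^{[t]}$ be $u$ clipped pointwise to $[-e^tF,e^tF]$, and let $b_t=\|u^{[t]}\|$. The random variable $b_t$ is non-decreasing in $t$ and at most $\|u\|$.

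**Lemma 10.** *For a suitable $c_0$, we have $\|F\|\le C\sigma$ and*

$$
{\rm Prob}[b_t>C\sigma\sqrt t\,]\le4e^{-t}\qquad(t\ge1).
$$

*Proof.* Write $A=\|F\|$, which is finite. The definition of $F$ gives, at every $x$,

$$
{\rm Prob}[|u(x)|>e^tF(x)]\le e^{-3t/2},\qquad E|u(x)-u^{[t]}(x)|\le e^{-t/2}F(x). \tag{7}
$$

Let $0<\eta<1/2$ be fixed later, and put $t_0=\ln(2/\eta^2)$ and $c_0=c_1\eta$. Until $\eta$ is fixed, no constant depends on it.

Let $t\ge t_0$. Subtracting $\bar f$ does not change fat-shattering dimensions. So by Lemma 6, the possible values of $u^{[t]}$ have an $\eta A$-net of size at most $e^{CVt}$, with elements bounded by $e^tF$. By (6) and a union bound, with probability at least $1-e^{-t}$,

$$
\langle\xi,u\rangle\le C\sigma\sqrt t\,\|\xi\|\quad\text{for every element $\xi$ of the net.}
$$

By (7) and Markov's inequality, with probability at least $1-e^{-t}$,

$$
\langle F,|u-u^{[6t]}|\rangle\le e^{-2t}A^2 .
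$$

Suppose that both events occur, and choose $\xi$ in the net within $\eta A$ of $u^{[t]}$. Since $(u^{[t]})^2\le u^{[t]}u$ and $|u^{[t]}-\xi|\le2e^tF$ pointwise,

$$
\begin{aligned}
b_t^2&\le\langle\xi,u\rangle+\langle u^{[t]}-\xi,u^{[6t]}\rangle+\langle u^{[t]}-\xi,u-u^{[6t]}\rangle\\
&\le C\sigma\sqrt t\,(b_t+\eta A)+\eta A\,b_{6t}+\eta^2A^2 .
\end{aligned} \tag{8}
$$

In the last term we used $2e^{-t}\le\eta^2$.

With probability at least $1-4e^{-t}$, inequality (8) holds simultaneously at $t,6t,36t,\dots$. The number $B=\sup_{j\ge0}b_{6^jt}/\sqrt{6^jt}$ is finite, and on this event it satisfies

$$
B^2\le C\sigma(B+\eta A)+\sqrt6\,\eta AB+\eta^2A^2 .
$$

Hence $B\le R$, where $R=C(\sigma+\eta A)$. We have shown

$$
{\rm Prob}[b_t>R\sqrt t\,]\le4e^{-t}\qquad(t\ge t_0). \tag{9}
$$

By monotonicity, ${\rm Prob}[b_t^2>R^2t']\le4e^{-t'}$ for all $t'\ge t$. Integration gives $Eb_t^2\le2R^2t$.

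We now use this to bound $A$. Write

$$
u=u^{[t_0]}+\sum_{j\ge0}\big(u^{[t_0+j+1]}-u^{[t_0+j]}\big).
$$

At a point $x$, the $j$th difference is at most $|u^{[t_0+j+1]}(x)|$ in absolute value. By (7), it vanishes outside an event of probability at most $e^{-3j/2}$. Hölder's inequality therefore gives

$$
|u(x)|_{3/2}\le|u^{[t_0]}(x)|_2+\sum_{j\ge0}e^{-j/4}\,|u^{[t_0+j+1]}(x)|_2 .
$$

Taking $L^2(Q)$ norms and using $Eb_t^2\le2R^2t$, we obtain

$$
A\le\sigma+C(\sigma+\eta A)\sqrt{t_0}.
$$

Fix $\eta$ so small that $C\eta\sqrt{\ln(2/\eta^2)}\le1/2$. Then $A\le C\sigma$ and $R\le C\sigma$. The tail bound follows from (9), using $b_t\le b_{t_0}$ when $t<t_0$. □

For a centered random function $z$, let $\Sigma_z(x,x')=E[z(x)z(x')]$, and let $\|\Sigma_z\|_{\rm HS}$ be its norm in $L^2(Q\times Q)$.

**Lemma 11.** *If $z$ takes finitely many values, each a bounded function, and is centered and $\lambda$-subgaussian, then*

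$$
\|\Sigma_z\|_{\rm HS}^2\le C\lambda\int|z(x)|_{5/4}^2\,dQ(x).
$$

*Proof.* For a unit vector $\xi$, inequality (6) gives $|\langle z,\xi\rangle|_5\le C\sqrt\lambda$. By Hölder's inequality,

$$
\langle\Sigma_z(x,\cdot),\xi\rangle=E[z(x)\langle z,\xi\rangle]\le C\sqrt\lambda\,|z(x)|_{5/4}.
$$

Take the supremum over $\xi$, square, and integrate over $x$. □

*Proof of Theorem 8.* Take $\mu$ from Lemma 9. Put $u'=f'-\bar f$ and $\Lambda=\sqrt\lambda\,\sigma=\lambda\sqrt V$. Lemma 9(c) gives

$$
|v|\le|u|+64F,\qquad|v(x)|_{3/2}\le65F(x).
$$

Let $l(x)=\lceil\log_2F(x)\rceil$. For $k\ge1$, put $v_k(x)=\psi_{l(x)+k}(v(x))$ and $z_k=v_k-Ev_k$. Only finitely many of these functions are nonzero, because $v$ is bounded and $F\ge\sigma$.

We have $|v_k|\le|v|$, and $v_k$ vanishes unless $|v|>2^{k-1}F$. Therefore

$$
E|v_k(x)|^{5/4}\le\frac{E|v(x)|^{3/2}}{(2^{k-1}F(x))^{1/4}},\qquad\text{so}\qquad|z_k(x)|_{5/4}\le C2^{-k/5}F(x).
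$$

By Lemma 9, both $u$ and $z_k$ are $\lambda$-subgaussian. Lemmas 10 and 11 give

$$
\|\Sigma_u\|_{\rm HS}\le C\Lambda,\qquad\|\Sigma_{z_k}\|_{\rm HS}\le C2^{-k/5}\Lambda .
$$

By independence and the Cauchy-Schwarz inequality,

$$
E\langle\omega z_k,u'\rangle^2=\iint\omega(x)\omega(x')\,\Sigma_{z_k}(x,x')\,\Sigma_u(x,x')\,dQ(x)\,dQ(x')\le C2^{-k/5}\Lambda^2 .
$$

Given $t\ge1$, let $n=\lceil15t\rceil$. Markov's inequality yields

$$
{\rm Prob}\Big[\sum_{k>n}|\langle\omega z_k,u'\rangle|>\Lambda\Big]\le C\sum_{k>n}2^{-k/10}\le Ce^{-t}. \tag{10}
$$

It remains to treat $y=v-\sum_{k>n}v_k$. We have $|y|\le|v|$, and $y$ vanishes unless $|v|<2^{n+2}F$. Since $2^{n+2}\le e^{13t}$,

$$
|y|\le|u^{[13t]}|+64F,\qquad|Ey|\le65F .
$$

By Lemma 10, $\|y-Ey\|\le C\sigma\sqrt t$ except with probability at most $4e^{-t}$. Condition on $f$, and apply (6) to $u'$ with $\xi=\omega(y-Ey)$. This gives

$$
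{\rm Prob}\big[\langle\omega(y-Ey),u'\rangle>C\Lambda t\big]\le5e^{-t}. \tag{11}
$$

Finally, $u=v-Ev=(y-Ey)+\sum_{k>n}z_k$. Hence (10) and (11) imply (4). This completes the proof of Theorem 8, and with it that of Theorem 7. □

Theorem 8 makes no reference to labels. For densities with respect to $Q$ that are bounded above and away from zero, the second moment in the proof of Theorem 7 becomes $E(1+\int uu'/\bar f\,dQ)^n$. For bounded signals in Gaussian white noise it becomes $E\exp(n\langle u,u'\rangle)$. A packing therefore gives the same testing lower bound in those models. In each case the hard null lies in the convex hull of the packing.

## 5. Sample complexity bounds for PAD-learning: Parametric case

### 5.1. Characterization by entropy and its tightness

Theorem 7 and Lemma 5 give the following at once.

**Corollary 12.** *If $\mathcal C$ has pseudo-dimension at most $V\ge1$, then in the range of Theorem 7,*

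$$
c\left(\frac{\mathcal E(C\sqrt\varepsilon)}{\sqrt V}+\frac1\varepsilon\ln\frac1{\delta_1\delta_2}\right)\le m_{\rm PAD}(\varepsilon,\delta_1,\delta_2)\le C\left(\mathcal E(c\sqrt\varepsilon)+\frac1\varepsilon\ln\frac1{\delta_1\delta_2}\right).
$$

The loss of $\sqrt V$ is unavoidable, however large the entropy is compared with the dimension.

**Theorem 13.** *For all integers $V,h\ge1$, there are a class of pseudo-dimension $V$, a distribution $Q$ and an $\varepsilon>0$ such that, for $\mathcal Q=\{Q\}$,*

$$
m_{\rm PAC}(\varepsilon)\ge c\,\frac{Vh}\varepsilon,\qquad m_{\rm PAD}(\varepsilon,\tfrac14,\tfrac14)\le C\,\frac{\sqrt V\,h}\varepsilon .
$$

*Proof.* Let $\mathcal X$ consist of the nodes of $V$ disjoint complete binary trees of depth $2h$. Let $Q$ be uniform, with mass $q$ at each node. A rule of the class selects a root-to-leaf path in each tree, and equals $3/4$ on these paths and $1/4$ elsewhere. Two nodes of one tree cannot be shattered, while a set containing one child of each root can. So the pseudo-dimension is $V$. Put $\varepsilon=qhV/16$.

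In each tree choose $2^h$ paths that pass through different nodes at depth $h$. By the Gilbert-Varshamov bound, there are at least $e^{chV}$ rules using these paths, any two of which differ in at least $V/4$ trees. Their squared distances lie in $(2\varepsilon,16\varepsilon]$. Lemma 5 gives the first claim.

Now let $p^*$ be any null hypothesis. Call a node *high* if $p^*>1/2$ there. In each tree, start at the root and move to the high child as long as exactly one child is high. Let $T$ consist of the final nodes of these walks and their children, so that $|T|\le3V$. Let $p_0$ be a rule of the class whose paths extend the walks.

Suppose that the path of an alternative $p$ differs from that of $p_0$ in some tree. If it misses the final node of the walk, then that node is high and $p=1/4$ there. Otherwise the final node has two children, either both or neither of which are high, and $p$ takes both values $1/4$ and $3/4$ on them. In either case $|p-p^*|\ge1/4$ at some node of $T$ in this tree.

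Let $\beta>0$ be a small constant. We distinguish two cases.

*Case 1. $p$ and $p_0$ differ in at most $\beta V$ trees.* Then $\|p-p_0\|^2\le16\beta\varepsilon$. Lemma 4(B) with $g=p_0$ rejects $p^*$ using $C/\varepsilon$ examples.

*Case 2. They differ in more than $\beta V$ trees.* Merge all examples with $X\notin T$ into one outcome. The laws under $p$ and $p^*$ then have at most $6V+1$ outcomes, and their squared Hellinger distance is at least $cqV\ge c\varepsilon/h$. A known distribution on $k$ points can be tested against all distributions at squared Hellinger distance at least $\rho$ with $O(\sqrt k/\rho)$ samples (Daskalakis, Kamath & Wright, 2018). So $C\sqrt Vh/\varepsilon$ examples suffice.

Run both tests with error probabilities $1/8$, and reject if either rejects. □

### 5.2. Stochastic rules with finite partitioning

We apply Corollary 12 to the classes studied by Yamanishi (1995), now allowing infinitely many partitions. Let $\mathcal M$ be a nonempty set of partitions of $\mathcal X$ into at most $k$ cells, and assume that the family of all cells has finite VC dimension. Let $\mathcal C$ consist of the rules that are constant on the cells of some partition in $\mathcal M$. Its pseudo-dimension is finite, since each subgraph is a union of at most $k$ products of a cell and a half-line.

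Call a finite $T\subset\mathcal X$ *isolated* if for each $x\in T$ some cell meets $T$ in exactly $\{x\}$. Let $\iota$ be the supremum of the sizes of isolated sets. This is a version of the star number of Hanneke and Yang (2015), who use it to bound regions of disagreement much as we do below.

**Corollary 14.** *In the distribution-free setting, for small $\varepsilon$ and $\delta_1,\delta_2\le1/4$,*

$$
m_{\rm PAD}(\varepsilon,\delta_1,\delta_2)=\Theta\left(\frac{\varphi(\varepsilon)+\ln(1/(\delta_1\delta_2))}\varepsilon\right),
$$

*with constants depending on $\mathcal M$ and $\nu$, where*

$$
\varphi(\varepsilon)=\begin{cases}1&\text{if $\mathcal M$ is finite},\\ \ln\ln(1/\varepsilon)&\text{if $\mathcal M$ is infinite and }\iota<\infty,\\ \ln(1/\varepsilon)&\text{if }\iota=\infty.\end{cases}
$$

*Proof.* By Corollary 12, it suffices to estimate $\sup_Q\ln P_Q(s)$ for $s<1$. If $\mathcal M$ is finite, a volume comparison gives $P_Q(s)\le9^k|\mathcal M|$, which settles that case.

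In general, let $S\subset\mathcal C$ be finite with pairwise distances in $(s,4s]$. Fix $p_0\in S$ and put $G=\max_{p\in S}|p-p_0|$. Lemma 6, with envelope $G+s$ and radius $s/2$, gives $\ln|S|=O(\ln(2+\|G\|/s))$. Since $G\le1$, this is $O(\ln(2/s))$.

Suppose that $\iota<\infty$. The set $\{G>\tau\}$ is a union of sets $A\cap B$, each of measure at most $16s^2/\tau^2$, where $A$ is a cell of some $p\in S$ and $B$ is a cell of $p_0$. For fixed $B$, take a minimal subfamily with the same union. Each member contains a point outside the others, and these points form an isolated set. Hence $Q[G>\tau]\le16k\iota s^2/\tau^2$, and

$$
\|G\|^2\le s^2+32k\iota s^2\ln(1/s).
$$

This gives the upper bound in the second case.

For the lower bounds, let $s$ be small. If $\iota=\infty$, take $Q$ uniform on an isolated set of size $n=\lfloor1/(16s^2)\rfloor$. The rules $\frac12+s\sqrt n\,\mathbf 1_A$, with $A$ ranging over the $n$ isolating cells, have pairwise distances $\sqrt2s$.

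Finally, let $\mathcal M$ be infinite and $\iota<\infty$. For every $n$, the trace of an infinite set system on some $n$ points contains all singletons, all complements of singletons, or a chain of sets of sizes $1,\dots,n$ (Balogh & Bollobás, 2005). For cells of partitions, either of the first two possibilities makes the points isolated. Thus for $n>\iota$ there are cells $A_j$ and points $x_i$ with $x_i\in A_j$ exactly when $i\le j$.

Choose $Q$ on these points with $Q(A_j)=2^{j-n}$. The functions $\frac12+2s\,2^{(n-j)/2}\mathbf 1_{A_j}$ have squared distances $8s^2(1-2^{-|i-j|/2})$, which lie in $(s^2,16s^2]$. They are rules for some $n$ of order $\ln(1/s)$. □

## 6. Sample complexity bounds for PAD-learning: Non-parametric case

When the pseudo-dimension is infinite, $V(m)$ balances the number of shattered points against the resolution $\sqrt{V/m}$ available from $m$ examples. In our lower bound it plays a role similar to that of the index of resolvability (Barron & Cover, 1991) in Yamanishi's upper bound.

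**Corollary 15.** *Suppose that ${\rm fat}_{\mathcal C}(\tau)\le A\tau^{-\alpha}$ for all $\tau>0$, where $A,\alpha>0$. Then, for either choice of $\mathcal Q$ and all $\varepsilon\le\varepsilon_0$,*

$$
m_{\rm PAD}(\varepsilon,\tfrac14,\tfrac14)\ge c\;m_{\rm PAC}(C\varepsilon)^{(\alpha+4)/(2\alpha+4)},
$$

*where $c$ may also depend on $A$ and $\alpha$.*

*Proof.* The inequality $A(m/V)^{\alpha/2}\le V$ holds for some integer $V=O(m^{\alpha/(\alpha+2)})$. Substitute this bound on $V(m)$ in (2). □

As a check on the exponent, consider a Hölder ball of smoothness $\beta$ on $[0,1]^n$ under the uniform distribution. The classical entropy estimates give $\alpha=n/\beta$ and $m_{\rm PAC}(\varepsilon)=\Theta(\varepsilon^{-1-n/(2\beta)})$ (see Yang & Barron, 1999). Corollary 15 then gives the lower bound $\Omega(\varepsilon^{-1-n/(4\beta)})$, which is the known optimal exponent for testing smooth alternatives (Ingster & Suslina, 2003). The usual proof of that bound uses independent signs on disjoint bumps. Corollary 15 needs no such structure, and applies equally to every subclass and every distribution of instances.

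## 7. Conclusion

We have shown that a packing which makes a class hard to learn also yields a null hypothesis which makes it hard to test. The only loss is the square root of the dimension, and this loss can occur. For every fixed parametric class, discrimination and learning therefore depend on the accuracy in the same way, logarithmic factors included, up to a constant rescaling of $\varepsilon$ and the $1/\varepsilon$ examples that any test needs.

The following issues remain open.

1) *Which classes attain the saving?* Theorem 7 places the ratio of the two sample complexities between $1$ and $\sqrt V$. We do not know a combinatorial parameter that locates it in this range.

2) *Is there a computationally efficient version?* Our prior comes from a non-convex optimization. It is open whether a polynomial-time discrimination algorithm yields a polynomial-time learner using only $O(\sqrt V)$ times as many examples.

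3) *Can the boundedness constraint be removed?* Our comparison of likelihood ratios with $L^2$ distances fails as $\nu\to0$. An analogue for arbitrary rules under the Hellinger distance would need a further idea.
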